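# Quasi-Polynomial Online Planning in POMDPs with Cheap State-Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

In a POMDP with state requests, the agent may pay a cost $c$ to see the state before acting. Avalos et al. (2024) proved that their graph search for this model is complete and $\varepsilon$-optimal, without bounding its running time. We propose OSS-SR (Optimal-Stopping Search with State Requests), which gives the same guarantee, with high probability, in an explicitly bounded time. Up to logarithmic factors, the exponent of this bound is the discounted number of steps at which two actions both look better than a request, in place of the horizon $H$. This number is zero when $c$ is at most half the action gap at known states. Planning is then polynomial in the size of the model and quasi-polynomial in $H/\varepsilon$, for arbitrary dynamics and sensors, whereas graph search can need $2^{\Omega(H)}$ expansions. The constant one half is sharp: for any larger constant the problem is PSPACE-hard.

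## 1 Introduction

An agent in a *Partially Observable Markov Decision Process (POMDP)* acts on a state that it cannot see. Sometimes it can buy a look, as when a clinician orders a test or an operator inspects a machine. Avalos et al. (2024) formalized this option as the *POMDP with State Requests (POMDP-SR)*. Their planner searches a cyclic graph in which all requests that reveal the same state share a node. Their main theorem states that this search finds an $\varepsilon$-optimal solution after finitely many expansions.

That number can be exponential in the horizon, for two reasons: the search branches over actions, and it branches over observations. Sampling the observations does not suffice by itself, because sparse sampling nests one Monte Carlo estimate per time step (Kearns et al., 2002).

In this paper, we show that both difficulties disappear when two requests cost no more than one wrong action. The choice of action can then be read from a small table, and what remains is to decide when to request. This is an optimal stopping problem, which we solve with only polylogarithmically many nested estimates.

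We make three contributions:

1. We strengthen the completeness theorem to an explicit time bound, valid for every POMDP-SR and requiring no offline bounds (Theorem 4).
2. We prove the underlying quasi-polynomial bound for general optimal stopping (Theorem 3).
3. We show that no expansion heuristic gives graph search the same guarantee (Proposition 2), and that our threshold on $c$ cannot be raised (Theorem 9).

## 2 Background

**POMDP-SR.** A POMDP has finite sets $\mathcal S,\mathcal A,\Omega$ of states, actions and observations, with $|\mathcal A|\ge2$, and a discount $\gamma\in[0,1)$. We normalize the rewards $R(s,a)$ to $[0,1]$ and write $H=1/(1-\gamma)$. Taking action $a$ in belief $b$ and observing $o$ leads to the belief $\tau(b,a,o)$. For a function $F$ on beliefs, let
$$B_aF(b)=R(b,a)+\gamma\sum_o P(o\mid b,a)\,F(\tau(b,a,o)).$$
We identify a state $s$ with the *corner belief* concentrated on it.

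In a POMDP-SR, the agent may pay $c>0$ before any action to learn the current state. The optimal value $V^*$ lies in $[0,H]$. With $Q^*(b,a)=B_aV^*(b)$, it satisfies
$$V^*(b)=\max\Big\{\sum_s b(s)\max_aQ^*(s,a)-c,\ \max_aQ^*(b,a)\Big\}.\tag{1}$$
Each $Q^*(\cdot,a)$ is a supremum of linear functions, one per history-dependent policy. Hence
$$Q^*(b,a)\le\sum_s b(s)\,Q^*(s,a).\tag{2}$$

**AEMS-Loop.** The search of Avalos et al. (2024) grows a graph from the current belief $b_0$. It evaluates the unexpanded, or *fringe*, nodes with offline bounds $L\le V^*\le U$ and propagates these values to the root. The usual $L$ is the *blind* bound, the value of the best constant action.

Their Theorem 2 assumes that the offline bounds are bounded and that the policy guiding the search selects the upper-bound maximizer with probability bounded away from zero. It concludes that the search is *complete and $\varepsilon$-optimal*: the gap at the root falls to $\varepsilon$ after finitely many expansions.

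**Samplers.** A *sampler with bias $\beta$* for a function $F$ is a randomized procedure whose expected output on every input $x$ is within $\beta$ of $F(x)$. Each call uses fresh randomness. Running times count arithmetic operations, including $\exp$, $\ln$ and random draws. All constants in $O(\cdot)$ are absolute.

## 3 Framework

**Tables.** The *origins* are the corner beliefs and $b_0$. A *table* $u$ assigns a number $u(\xi,a)\in[0,H]$ to every origin $\xi$ and action $a$. The true table is $q(\xi,a)=Q^*(\xi,a)$. For a belief $b$, define
$$\langle b,u_a\rangle=\sum_s b(s)\,u(s,a),\qquad \rho_u(b)=\sum_s b(s)\max_a u(s,a)-c .$$
Thus $\rho_q(b)$ is the value of a request. The *greedy action* $a_u(b)$ maximizes $\langle b,u_a\rangle$, with ties broken in a fixed order.

**Dilemmas.** By Eq. 2, an action with $\langle b,q_a\rangle\le\rho_q(b)$ is no better than a request. We call $b$ a *dilemma* if at least two actions satisfy $\langle b,q_a\rangle>\rho_q(b)$.

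A belief is *reachable* if it can be obtained from an origin in one or more steps without a request. The *dilemma count* is
$$D=\sup_{b\text{ reachable}}\ \sup_\pi\ \mathbb E^\pi_b\sum_{t\ge0}\gamma^t\,\mathbf 1\{\text{the belief at time $t$ is a dilemma}\},$$
where $\pi$ ranges over history-dependent policies that never request. Either $D=0$ or $1\le D\le H$.

The *action gap* $\Delta$ is the minimum, over states $s$, of the difference between the two largest entries of $q(s,\cdot)$. Like $q$, it depends on $c$. We write $\Delta_{\rm MDP}$ for the same quantity in the underlying fully observed MDP.

**Lemma 1.** *If $c\le\Delta/2$, no belief is a dilemma, so $D=0$. This holds in particular if $c\le\Delta_{\rm MDP}/(H+1)$.*

*Proof.* For $a\ne a'$ and every $s$, we have $q(s,a)+q(s,a')\le2\max_{a''}q(s,a'')-\Delta$. Averaging over $b$ gives
$$\langle b,q_a\rangle+\langle b,q_{a'}\rangle\le2\rho_q(b)+2c-\Delta\le2\rho_q(b).$$
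So the two terms on the left cannot both exceed $\rho_q(b)$.

For the second claim, the agent may request at every later step, so $Q_{\rm MDP}-(H-1)c\le q\le Q_{\rm MDP}$ at the corners. Hence $\Delta\ge\Delta_{\rm MDP}-(H-1)c\ge2c$. ∎

**Graph Complexity.** The absence of dilemmas does not make graph search efficient.

**Proposition 2.** *For every $n\ge1$ there is a POMDP-SR with $O(n^2)$ states, $O(n)$ observations, two actions, $H=n+2$ and $c=\Delta/2$ that has the following property. With the blind lower bound and any valid upper bound, every search graph whose root gap is at most $1/11$ has at least $2^{n-1}$ expanded nodes.*

The proof is in Appendix A.3. It covers every expansion heuristic, even if all equal beliefs are merged.

## 4 Online planning: OSS-SR

### 4.1 Planning by Stopping

OSS-SR follows the greedy action of an upper table $u$ and treats every other decision as stopping. The index $j$ below counts how many non-greedy actions are explored between two requests.

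Given tables $u$ and $\ell$, set $U_{-1}=+\infty$ and $L_{-1}=0$. For $j\ge0$, define the stopping payoffs
$$Z^U_j(b)=\max\Big\{\rho_u(b),\ \max_{a\ne a_u(b)}\min\{\langle b,u_a\rangle,\,B_aU_{j-1}(b)\}\Big\},\tag{3}$$
$$Z^L_j(b)=\max\Big\{\rho_\ell(b),\ \max_{a\ne a_u(b)}B_aL_{j-1}(b)\Big\}.\tag{4}$$
Let $U_j$ and $L_j$ be the bounded solutions of
$$U_j(b)=\max\{Z^U_j(b),\,B_{a_u(b)}U_j(b)\},\qquad L_j(b)=\max\{Z^L_j(b),\,B_{a_u(b)}L_j(b)\}.\tag{5}$$
The right-hand sides are monotone $\gamma$-contractions, so these solutions exist and are unique. For $j\ge0$, all four functions take values in $[0,H]$.

Each equation in (5) is an optimal stopping problem for a Markov chain of beliefs. This chain may have exponentially many states, but it is easy to simulate.

**Theorem 3.** *Let $x_0,\dots,x_N$, with $N\ge1$, be a Markov chain on a countable space that can be simulated from any state. Let $\hat Z$ be an unbiased sampler for a payoff $Z$, with outputs in $[0,1]$. Let $W(x_0)=\sup_\theta\mathbb E\,Z(x_\theta)$, where $\theta\le N$ ranges over stopping times.*

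*For every $\beta\in(0,1/2]$ there is a sampler for $W$ with bias $\beta$ and outputs in $[0,1]$ that uses*
$$\exp\big(O(\ln^3(N/\beta))\big)$$
*simulated transitions, calls to $\hat Z$ and other operations.*

*Proof sketch.* Add to the payoff $\lambda$ times the entropy of the stopping distribution. Suppose the regularized continuation values are known within $e\le\lambda$. The resulting logistic rule then loses, at each step, at most $e^2/\lambda$ times the probability of stopping there. These probabilities sum to one, so the total loss does not grow with $N$.

One round of simulation therefore shrinks the error enough to lower $\lambda$ by a factor $1-\Theta(1/\ln(N+2))$. After $O(\ln^2(N/\beta))$ nested rounds, the regularization is negligible. The full proof is in Appendix A.1. ∎

Our main result applies Theorem 3 to Eq. 5. The *value of a decision* at $b_0$ is its expected return when it is followed by optimal play.

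**Theorem 4.** *Consider any POMDP-SR, any belief $b_0$ and any $\varepsilon,\delta\in(0,1)$. Put $M=3H/\varepsilon$ and $K=1+D\ln M$. OSS-SR always halts, and with probability at least $1-\delta$ both of the following hold.*

*(a) It returns numbers $\underline V\le V^*(b_0)\le\overline V\le\underline V+\varepsilon$, and a decision of value at least $\underline V$.*

*(b) Its running time is at most*
$$(|\mathcal S||\Omega|)^{O(1)}\,\ln(2/\delta)\,\exp\Big(O\big(K(\ln|\mathcal A|+\ln^3M)\big)\Big).$$

*A deterministic variant always satisfies (a). When $|\Omega|=1$, it runs in time $|\mathcal S|^{O(1)}(|\mathcal A|H\ln M)^{O(K)}$.*

*Proof sketch.* The functions $U_k$ and $L_k$ are valid bounds for every $k$. Once $k$ is of order $D\ln M$, writing their backups into the tables drives both tables towards $q$ at rate $\gamma$. Each table entry needs $k+1$ nested uses of Theorem 3. The full proof is in Appendix A.2. ∎

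Together with Lemma 1, this gives the following bound.

**Corollary 5.** *If $c\le\Delta/2$, then with probability at least $1-\delta$ OSS-SR is $\varepsilon$-optimal and runs in time*
$$(|\mathcal S||\mathcal A||\Omega|)^{O(1)}\ln(2/\delta)\,M^{O(\ln^2M)}.$$
*If also $|\Omega|=1$, the deterministic variant is polynomial in $|\mathcal S|$, $|\mathcal A|$, $H$ and $\ln(1/\varepsilon)$.*

### 4.2 Algorithm

OSS-SR increases $k$ until its bounds meet, so it needs to know neither $D$ nor $\Delta$. Set
$$\eta=\frac{\varepsilon}{12H^2},\qquad T=\lceil H\ln(H/\eta)\rceil,\qquad \delta'=\frac{\delta}{2T(T+1)(|\mathcal S|+1)|\mathcal A|},$$
so that $\gamma^TH\le\eta$. The routine $\mathrm{Est}$, constructed in Appendix A.2, estimates its argument within $\eta$ with probability at least $1-\delta'$. For a table $u$, let
$$\mathrm{val}(u)=\max\{\rho_u(b_0),\ \max_a u(b_0,a)\}.$$
By Eq. 1, $\mathrm{val}(q)=V^*(b_0)$.

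**Algorithm 1: OSS-SR.** For $k=0,1,\dots,T$, run the following phase.

1. Set $u\equiv H$. Repeat $T$ times, updating all entries simultaneously:
$$u(\xi,a)\leftarrow\min\{H,\ \mathrm{Est}(B_aU_k(\xi))+\eta\}.$$
2. Freeze $u$ and set $\ell\equiv0$. Repeat $T$ times, updating all entries simultaneously:
$$\ell(\xi,a)\leftarrow\max\{0,\ \mathrm{Est}(B_aL_k(\xi))-\eta\}.$$
3. If $\mathrm{val}(u)-\mathrm{val}(\ell)\le\varepsilon$ or $k=T$, return $\underline V=\mathrm{val}(\ell)$, $\overline V=\mathrm{val}(u)$ and a decision attaining $\mathrm{val}(\ell)$. If that decision is a request and it reveals $s$, play an action maximizing $\ell(s,\cdot)$.

In each round, $U_k$ and $L_k$ are defined from the current tables.

## 5 Bounds

We first show that Eq. 5 gives valid bounds, and then that their error is controlled by the dilemmas.

**Lemma 6.** *If $\ell\le q\le u$, then $L_j\le V^*\le U_j$ for all $j$.*

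*Proof.* We use induction on $j$, the case $j=-1$ being clear. By Eq. 2 and the induction hypothesis,
$$Q^*(b,a)\le\min\{\langle b,u_a\rangle,\,B_aU_{j-1}(b)\}.$$
Also $\rho_q\le\rho_u$. Equation 1 therefore gives $V^*(b)\le\max\{Z^U_j(b),B_{a_u(b)}V^*(b)\}$. Iterating this monotone contraction yields $V^*\le U_j$.

Likewise $Z^L_j\le V^*$, so $\max\{Z^L_j(b),B_{a_u(b)}V^*(b)\}\le V^*(b)$. Iterating yields $L_j\le V^*$. ∎

**Tightness.** Let $\theta_i\ge0$ be the time of the $i$-th dilemma, or $\infty$ if there is none. Define
$$\varphi_j(b)=\sup_\pi\mathbb E^\pi_b\,\gamma^{\theta_{j+1}},$$
where $\pi$ again never requests. Prefixing an action $a$ to near-optimal policies at the next belief $b'$ shows that
$$\varphi_j(b)\ge\gamma\,\mathbb E[\varphi_j(b')\mid b,a].\tag{6}$$
If $b$ is itself a dilemma, then $\varphi_0(b)=1$, and the same argument gives
$$\varphi_j(b)\ge\gamma\,\mathbb E[\varphi_{j-1}(b')\mid b,a]\qquad(j\ge1).\tag{7}$$

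**Lemma 7.** *If $q-f\le\ell\le q\le u\le q+e$, then for all $j\ge0$,*
$$U_j\le V^*+e+H\varphi_j,\qquad L_j\ge V^*-e-f-H\varphi_j .$$

*Proof.* Suppose that $b$ is not a dilemma and $a\ne a_u(b)$. Then some $a'\in\{a,a_u(b)\}$ has $\langle b,q_{a'}\rangle\le\rho_q(b)$. For either choice of $a'$,
$$\langle b,u_a\rangle\le\langle b,u_{a'}\rangle\le\rho_q(b)+e.\tag{8}$$

We now use induction on $j$. If $j=0$ and $b$ is a dilemma, both claims hold at $b$ because $H\varphi_0(b)=H$. We exclude this case below.

*Upper bound.* Let $X=U_j-V^*-e-H\varphi_j$. Consider the term that attains $U_j(b)$.

- If it is the request, then $X(b)\le0$, since $\rho_u\le\rho_q+e\le V^*+e$.
- If it is a non-greedy action and $b$ is not a dilemma, then $X(b)\le0$ by Eq. 8.
- If it is a non-greedy action and $b$ is a dilemma, then $X(b)\le0$ by the induction hypothesis and Eq. 7.
- If it is the greedy action, then $X(b)\le\gamma\sup X$ by Eq. 6.

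Thus $\sup X\le\max\{0,\gamma\sup X\}$. Since $X$ is bounded, $X\le0$.

*Lower bound.* Let $Y=V^*-L_j-e-f-H\varphi_j$. Consider an optimal decision at $b$.

- If it is the request, then $Y(b)\le0$, since $\rho_\ell\ge\rho_q-f$.
- If it is a non-greedy action $a$ and $b$ is not a dilemma, then Eqs. 2 and 8 give $V^*(b)\le\langle b,u_a\rangle\le\rho_\ell(b)+e+f$. So $Y(b)\le0$.
- If it is a non-greedy action and $b$ is a dilemma, then $Y(b)\le0$ by the induction hypothesis and Eq. 7.
- If it is the greedy action, then $Y(b)\le\gamma\sup Y$ by Eq. 6.

As before, $Y\le0$. ∎

**Lemma 8.** *There is an integer $0\le\kappa\le T$, with $\kappa+1=O(K)$, such that $H\varphi_\kappa\le\eta$ at every reachable belief.*

*Proof.* If $D=0$, take $\kappa=0$. Otherwise $D\ge1$, and we put $r=\lceil2D\rceil$. Since $r\gamma^{\theta_r}\le\sum_{i\le r}\gamma^{\theta_i}$, we have $\mathbb E\gamma^{\theta_r}\le D/r\le1/2$ from every reachable belief and under every policy without requests.

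Successors of reachable beliefs are reachable. We may therefore apply this bound conditionally at the times $\theta_r+1,\theta_{2r}+1,\dots$, which gives $\varphi_{ir-1}\le2^{-i}$. Also $\theta_{T+1}\ge T$, so $\varphi_T\le\gamma^T$. Take $\kappa=\min\{T,\ r\lceil\log_2(H/\eta)\rceil-1\}$. ∎

## 6 Hardness

The condition of Corollary 5 cannot be relaxed by any constant factor.

**Theorem 9.** *Fix $\zeta\in(0,1/2]$. Consider two-action POMDP-SRs with $c\le(1/2+\zeta)\Delta$, where $H$ and $1/\varepsilon$ are bounded by a polynomial in the input size. Approximating $V^*(b_0)$ within $\varepsilon$ is PSPACE-hard on this class. It is NP-hard even when $|\Omega|=1$.*

*Proof sketch.* Scale down the rewards of a hard POMDP. At every step, add a fresh hidden coin and a reward of $1/2$ for guessing it. The action gap is then close to $1/2$, while seeing the coin is worth only $1/4$. At a cost slightly above $1/4$, requests are useless and the hard problem remains. The full proof is in Appendix A.4. ∎

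So Corollary 5 fails for every larger constant, unless PSPACE has randomized quasi-polynomial algorithms.

The reduction also maps a 3-CNF formula on $n$ variables to an instance with $D\le H=n+1$. Under the randomized exponential time hypothesis, the dependence on $D$ in Theorem 4 therefore cannot be reduced to a factor $2^{o(D)}$.

## 7 Related Work

**Heuristic search.** The theorem of Avalos et al. (2024) extends that of Ross et al. (2007) from trees to cyclic graphs. Buşoniu and Munos (2012) give finite-time rates for a closely related tree search. Their exponent depends on the instance and is of order $H$ for uniform rewards and transitions. Our limit on non-greedy actions follows limited discrepancy search (Harvey and Ginsberg, 1995).

**State requests in POMDPs.** Armstrong-Crews and Veloso (2007) and Krale et al. (2023) combine actions chosen from state-based values with heuristic request rules. The idea of writing improved corner values back into a table comes from Avalos et al. (2024).

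Kapoor and Nair (2025) study the case without free observations. They give a cost threshold below which always sensing is optimal. They also bound by $\gamma^NcH$ the loss from allowing at most $N$ consecutive blind steps, at a computational cost exponential in $N$. Below our threshold, always requesting need not be optimal, as the instance of Proposition 2 shows.

Quasi-polynomial planning is known for observable POMDPs (Golowich et al., 2023) and decodable POMDPs (Dobson et al., 2026). Those results assume informative observations, which Corollary 5 does not.

**Optimal stopping.** Nested policy improvement for stopping appears in Kolodko and Schoenmakers (2006). The closest result to Theorem 3 is that of Goldberg and Chen (2018), who use $O(1/\beta)$ levels of nested simulation. Their method is polynomial in $N$ for fixed $\beta$, and is faster than ours in that regime. Its cost bound is exponential at the inverse-polynomial accuracy needed here.

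Entropy-regularized stopping was studied by Dong (2024). The second-order error of regularized backups was exploited by Grill et al. (2019) and Cen et al. (2022), and geometric cooling is standard in simulated annealing. Our proof combines these ideas with the fact that, for stopping, the second-order error carries no factor of the horizon.

## 8 Conclusion

We strengthened the completeness and $\varepsilon$-optimality guarantee for POMDP-SRs to an explicit time bound. The bound is quasi-polynomial when a request costs at most half the action gap, and the problem is PSPACE-hard for any larger ratio.

With free observations, the fast guarantee is probabilistic. When $D$ is of order $H$, which ties between actions can cause, our bound is no better than exhaustive search. We make no claim about practical speed. Whether Corollary 5 can be made polynomial, or deterministic, for arbitrary observations remains open.

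## References

- N. Armstrong-Crews and M. Veloso. Oracular partially observable Markov decision processes: A very special case. *ICRA*, 2007.
- R. Avalos, E. Bargiacchi, A. Nowé, D. M. Roijers and F. A. Oliehoek. Online planning in POMDPs with state-requests. *RLC*, 2024. arXiv:2407.18812.
- L. Buşoniu and R. Munos. Optimistic planning for Markov decision processes. *AISTATS*, 2012.
- S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.
- A. Condon, J. Feigenbaum, C. Lund and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 1997.
- O. Dobson, V. Jog and C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.
- Y. Dong. Randomized optimal stopping problem in continuous time and reinforcement learning algorithm. *SIAM Journal on Control and Optimization*, 2024.
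- D. A. Goldberg and Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
- N. Golowich, A. Moitra and D. Rohatgi. Planning and learning in partially observable systems via filter stability. *STOC*, 2023.
- J.-B. Grill, O. D. Domingues, P. Ménard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.
- W. D. Harvey and M. L. Ginsberg. Limited discrepancy search. *IJCAI*, 1995.
- V. Kapoor and J. Nair. MDPs with a state sensing cost. arXiv:2505.03280, 2025.
- M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- A. Kolodko and J. Schoenmakers. Iterative construction of the optimal Bermudan stopping time. *Finance and Stochastics*, 2006.
- M. Krale, T. D. Simão and N. Jansen. Act-then-measure: Reinforcement learning for partially observable environments with active measuring. *ICAPS*, 2023.
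- C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 1987.
- S. Ross, J. Pineau and B. Chaib-draa. Theoretical analysis of heuristic search methods for online POMDPs. *NIPS*, 2007.

## A Proofs

### A.1 Proof of Theorem 3

We include the time in the state and put $\Lambda=\ln(N+2)>1$. The chain may start from any state $x$, and sums over $t$ start at the time of $x$.

**Regularized values.** For $\lambda>0$, let $S_\lambda=Z$ at time $N$. At earlier times, let
$$C_\lambda(x)=\mathbb E[S_\lambda(x')\mid x],\qquad S_\lambda(x)=\lambda\ln\big(e^{Z(x)/\lambda}+e^{C_\lambda(x)/\lambda}\big),$$
where $x'$ is the next state. Put $\sigma(y)=1/(1+e^{-y})$ and $p^*=\sigma((Z-C_\lambda)/\lambda)$. Write $h$ for the binary entropy and $\mathrm{kl}$ for the binary relative entropy. Expanding $\mathrm{kl}$ gives, for every $p\in[0,1]$,
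$$S_\lambda=pZ+(1-p)C_\lambda+\lambda h(p)+\lambda\,\mathrm{kl}(p\|p^*).\tag{9}$$

A *rule* chooses $p_t\in[0,1]$ before $x_{t+1}$ is drawn, possibly using independent randomness, and sets $p_N=1$. Let $s_t=\prod_{i<t}(1-p_i)$ and $w_t=s_tp_t$. On every path $\sum_tw_t=1$, and the chain rule for entropy gives
$$\mathrm{Ent}(w)=\sum_ts_th(p_t)\in[0,\Lambda].$$

Multiply Eq. 9 at $x_t$ by $s_t$. Since $s_{t+1}$ is fixed before $x_{t+1}$ is drawn, $\mathbb E[s_{t+1}C_\lambda(x_t)]=\mathbb E[s_{t+1}S_\lambda(x_{t+1})]$. The sum over $t$ therefore telescopes to
$$\mathbb E\Big[\sum_tw_tZ(x_t)+\lambda\,\mathrm{Ent}(w)\Big]=S_\lambda(x)-\lambda\,\mathbb E\sum_{t<N}s_t\,\mathrm{kl}(p_t\|p^*(x_t)).\tag{10}$$

So $S_\lambda(x)$ is the maximum of the left side over all rules. At $\lambda=0$, that maximum is the optimal stopping value $W(x)$. It follows that, for $0<\lambda'\le\lambda$,
$$W\le S_\lambda\le W+\lambda\Lambda,\qquad 0\le S_\lambda-S_{\lambda'}\le(\lambda-\lambda')\Lambda.\tag{11}$$

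**Cost of an error.** If $p=\sigma(y)$ and $p^*=\sigma(y+d)$, then
$$\mathrm{kl}(p\|p^*)=\ln\big(1+p(e^d-1)\big)-pd.$$
The logarithm is at most $\max\{d,0\}$, and it is also at most $p(e^d-1)$. Hence
$$\mathrm{kl}(p\|p^*)\le|d|\ \text{ for all }d,\qquad \mathrm{kl}(p\|p^*)\le pd^2\ \text{ for }|d|\le1.\tag{12}$$

**Construction.** Let $\lambda_i=2(1-1/(8\Lambda))^i$, and let $I$ be the first index with $\lambda_I\le\beta/(2\Lambda)$. Then $\lambda_I\ge\beta/(4\Lambda)$ and $I\le\lceil8\Lambda\ln(4\Lambda/\beta)\rceil$. Put
$$m=\big\lceil1152\,\Lambda^2\lambda_I^{-2}\ln(576\,\Lambda N/\lambda_I)\big\rceil.$$

We define procedures $\mathsf A_0,\dots,\mathsf A_{I+1}$. On a state at time $t$, $\mathsf A_0$ returns $1/2+2\ln(N-t+1)$.

The procedure $\mathsf A_{i+1}$ simulates one path from its input up to time $N$. At each $x_t$ with $t<N$, it does the following.

1. It computes the mean $G_t$ of $m$ independent samples of $\hat Z(x_t)-\mathsf A_i(x')$, each with a fresh successor $x'$ of $x_t$.
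2. It sets $p_t=\sigma(G_t/\lambda_i)$.
3. It draws $x_{t+1}$ independently of these samples.

Using fresh calls to $\hat Z$, it returns $\sum_tw_t\hat Z(x_t)+\lambda_i\mathrm{Ent}(w)$. All these procedures have outputs in $[0,3\Lambda]$.

**Bias.** We claim that, for $i\le I$, $\mathsf A_i$ samples $S_{\lambda_i}$ with bias $\lambda_i/4$ at every state.

From time $t$, the entropy is at most $\ln(N-t+1)$, with equality for uniform weights. Hence $S_2-2\ln(N-t+1)\in[0,1]$, which proves the claim for $i=0$.

Assume the claim for $i$, and write $\lambda=\lambda_i$ and
$$d_t=\big(Z(x_t)-C_\lambda(x_t)-G_t\big)/\lambda.$$
Both $Z-C_\lambda$ and the samples averaged in $G_t$ lie in $[-3\Lambda,1]$, so $\lambda|d_t|\le4\Lambda$ always. By Hoeffding's inequality, $G_t$ deviates from its conditional mean by more than $\lambda/12$ with probability at most
$$2\exp\Big(-\frac{m\lambda^2}{1152\Lambda^2}\Big)\le\frac{\lambda}{288\Lambda N}.$$
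Otherwise $|d_t|\le1/4+1/12=1/3$. Using the two bounds of Eq. 12 in the two cases, we obtain
$$\lambda\,\mathbb E\sum_{t<N}s_t\,\mathrm{kl}(p_t\|p^*(x_t))\le\frac\lambda9\,\mathbb E\sum_tw_t+N\cdot4\Lambda\cdot\frac{\lambda}{288\Lambda N}=\frac\lambda8.$$

By Eq. 10, the mean of $\mathsf A_{i+1}$ lies in $[S_\lambda-\lambda/8,\,S_\lambda]$. By Eq. 11, so does $S_{\lambda_{i+1}}$. Since $\lambda/8\le\lambda_{i+1}/4$, the claim follows for $i+1$.

**Output and cost.** The required sampler is $\mathsf A_{I+1}$ with the entropy term omitted from its final output. This output lies in $[0,1]$. Its mean lies in $[S_{\lambda_I}-\lambda_I/8-\lambda_I\Lambda,\,S_{\lambda_I}]$, and so, by Eq. 11, within $2\lambda_I\Lambda\le\beta$ of $W$.

A call to $\mathsf A_{i+1}$ makes at most $mN$ calls to $\mathsf A_i$ and $O(mN)$ other steps. The total is $(O(mN))^{I+1}=\exp(O(\ln^3(N/\beta)))$. ∎

### A.2 Proof of Theorem 4

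**The routine Est.** Fix the tables and $k\le T$. Put $\eta'=\eta/(6(T+1))$ and $N=\lceil H\ln(H/\eta')\rceil$. Let $(F_j,Z_j)$ stand for either $(U_j,Z^U_j)$ or $(L_j,Z^L_j)$. By induction on $j\le k$, we build a sampler for $F_j$ with bias $3(j+1)\eta'$ and outputs in $[0,H]$.

We first build a sampler $\hat Z_j$ for the payoff. The payoff $Z_0$ can be computed exactly. For $j\ge1$ and each action $a$, average $\lceil|\mathcal A|H^2/\eta'^2\rceil$ independent samples of
$$R(b,a)+\gamma\hat F_{j-1}(\tau(b,a,o)),\qquad o\sim P(\cdot\mid b,a),$$
where $\hat F_{j-1}$ is the previous sampler. Substitute these averages for $B_aF_{j-1}(b)$ in Eq. 3 or Eq. 4.

The variances of the averages sum to at most $\eta'^2$, so their largest deviation from their means has expectation at most $\eta'$. Both formulas are 1-Lipschitz in the maximum norm. Hence $\hat Z_j$ has bias $(3j+1)\eta'$, and its outputs lie in $[0,H]$.

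Next, consider the chain of beliefs $y_0=b,y_1,\dots,y_N$ under greedy actions. Include the time and the accumulated reward in its state. Give it the sampled payoff
$$\frac1H\Big(\sum_{i<t}\gamma^iR(y_i,a_u(y_i))+\gamma^t\hat Z_j(y_t)\Big)\in[0,1].$$
Apply Theorem 3 to the mean of this payoff, with $\beta=\eta'/H$, and multiply the output by $H$. There are three errors.

- With the exact payoff $Z_j$, the rescaled stopping value is the $N$-th iterate of Eq. 5 started from $Z_j$. It is within $\gamma^NH\le\eta'$ of $F_j$.
- Replacing $Z_j$ by the mean of $\hat Z_j$ changes this value by at most $(3j+1)\eta'$.
- Theorem 3 adds at most $\eta'$.

This completes the induction, and the sampler $\hat F_k$ has bias at most $\eta/2$. By Hoeffding's inequality, averaging $\lceil2H^2\eta^{-2}\ln(2/\delta')\rceil$ samples of $R(\xi,a)+\gamma\hat F_k(\tau(\xi,a,o))$ implements $\mathrm{Est}$.

The numbers $T$, $N$ and $H/\eta'$ are polynomial in $M$. Each level $j$ therefore multiplies the cost by at most $|\mathcal A|^2\exp(O(\ln^3M))$. One estimate costs at most
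$$(|\mathcal S||\mathcal A||\Omega|)^{O(1)}\ln(2/\delta)\,\big(|\mathcal A|^2\exp(O(\ln^3M))\big)^{k+1}.\tag{13}$$

**Validity.** The algorithm makes at most $\delta/\delta'$ estimates, each with fresh randomness. With probability at least $1-\delta$, all of them are accurate within $\eta$. We work on this event.

Each phase starts from tables with $\ell\le q\le u$. Since $q(\xi,a)=B_aV^*(\xi)$, Lemma 6 shows that every update preserves these inequalities. Thus $\mathrm{val}(\ell)\le V^*(b_0)\le\mathrm{val}(u)$ in every phase.

The value of the returned decision is obtained by evaluating it with $q$ in place of $\ell$. It is therefore at least $\mathrm{val}(\ell)$.

**Termination.** The algorithm has at most $T+1$ phases, so it always halts. Suppose it reaches the phase $k=\kappa$ of Lemma 8. All successors of origins are reachable, so $H\varphi_\kappa\le\eta$ at these beliefs.

Let $e=\max(u-q)$. By Lemma 7, a round of Step 1 replaces $e$ by at most
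$$\gamma(e+\eta)+2\eta\le\gamma e+3\eta.$$
After $T$ rounds, $e\le\gamma^TH+3\eta H\le4\eta H$.

Let $f=\max(q-\ell)$. By Lemma 7, a round of Step 2 replaces $f$ by at most $\gamma f+e+3\eta$. After $T$ rounds,
$$f\le\eta+H(4\eta H+3\eta)\le8\eta H^2.$$

Therefore $\mathrm{val}(u)-\mathrm{val}(\ell)\le e+f\le12\eta H^2=\varepsilon$. The algorithm stops by phase $\kappa$ with a gap of at most $\varepsilon$, which proves (a). Since $\kappa+1=O(K)$, Eq. 13 proves (b).

**Deterministic variant.** Solve each $N$-step stopping problem by backward induction over its observation tree, and compute all expectations exactly. Only the truncation errors remain, and they total at most $(k+1)\eta'\le\eta$. Every estimate is then accurate, so (a) always holds.

If $|\Omega|=1$, each tree is a single path. An estimate then visits at most $(|\mathcal A|(N+1))^{k+1}$ beliefs. Since $N$ and $T$ are $O(H\ln M)$, the stated bound follows. ∎

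### A.3 Proof of Proposition 2

Let $\gamma=1-1/(n+2)$, $c=1/2$ and $\mathcal A=\{0,1\}$. A hidden index $J$ is drawn uniformly from $\{1,\dots,n\}$. At each time $t=1,\dots,n$, the agent observes a fresh fair bit $z_t$, which the state stores if $t=J$. At time $n+1$, the agent observes $J$ and a fresh fair bit $w$. The process then enters a sink.

The correct action at time $n+1$ is the stored bit plus $w$, modulo 2. At all other times it is $0$. A correct action earns $1$, a wrong action earns $0$, and actions do not affect the dynamics. The state consists of the time, $J$, the stored bit and the last observed bit, so there are $O(n^2)$ states.

From any origin, an agent that remembers its observations always knows the correct action. Hence $V^*(b_0)=H$ and $\Delta=1$.

The lower bound at the root of a graph is the value of a policy that acts inside the graph and switches to a constant action on reaching the fringe. Without a request, the belief at time $n$ determines $(z_1,\dots,z_n)$, and this string is uniform.

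Suppose fewer than $2^{n-1}$ nodes are expanded. Then, with probability at least $1/2$, the policy requests or reaches the fringe by time $n$. A request loses at least $\gamma^n/2$. Reaching the fringe fixes the action at time $n+1$ before $w$ is drawn, which loses at least $\gamma^{n+1}/2$ in expectation. The root gap is thus at least $\gamma^{n+1}/4\ge1/(4\mathrm e)>1/11$. ∎

### A.4 Proof of Theorem 9

Consider a CNF formula with $m$ nonempty clauses and variables $y_1,\dots,y_n$, set in this order. Each variable is either drawn uniformly at random or chosen by a player who sees the earlier values. Let $v$ be the maximum expected fraction of satisfied clauses.

Condon et al. (1997) proved that approximating $v$ within some constant ratio is PSPACE-hard. Random play gives $v\ge1/2$, so approximating $v$ within some additive constant is PSPACE-hard as well. Without random variables, approximating $v$ within $1/(3m)$ decides satisfiability.

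**Construction.** We use the hidden-clause device of Papadimitriou and Tsitsiklis (1987). Put $\mu=\zeta/4$, $c=1/4+\mu$ and $\gamma=1-1/(n+1)$.

The state holds a clock, a uniformly drawn hidden clause, a flag recording whether that clause is satisfied so far, and the last observation. In the transition to time $t\le n$, the variable $y_t$ is set. It equals the action if it belongs to the player, and otherwise it is a fair bit that the agent observes. All other observations are constant, so $|\Omega|=1$ when there are no random variables. At time $n$, the agent earns $\mu$ if the flag is set. The clock then stays at $n+1$.

The state also holds a hidden fair coin, redrawn at every step. The agent earns $1/2$ whenever its action equals the coin. All rewards lie in $[0,1]$.

**Value.** A step without a request has expected coin reward $1/4$. A step with a request has coin reward at most $1/2-c=1/4-\mu$, net of the cost. Let $E$ be the event that a request occurs before time $n$. Every policy has value at most
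$$\frac H4+\mu\gamma^n\big(P(\text{flag})-P(E)\big)\le\frac H4+\mu\gamma^nP(\text{flag and not }E).$$

Modify the policy to play arbitrary actions, without requesting, from the moment it would first request. Its observations are independent of the clause and the coins, so it is a strategy for the player. It agrees with the original policy outside $E$, so the last probability is at most $v$.

An optimal strategy of the player attains this bound without any request. Hence
$$V^*(b_0)=H/4+\mu\gamma^nv .$$
Since $\gamma^n\ge1/\mathrm e$, approximating $V^*(b_0)$ within $\varepsilon$ approximates $v$ within $\mathrm e\varepsilon/\mu$.

**Action gap.** At every successor of a corner, the coin is fair and the clause reward can be earned at most once. The optimal value there lies in $[H/4,\,H/4+\mu]$. At every corner, the action matching the coin therefore leads by at least $1/2-\mu$. As $\mu\le1/8$,
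$$\frac c\Delta\le\frac{1/4+\mu}{1/2-\mu}\le\frac12+4\mu=\frac12+\zeta .$$
The instance has polynomial size and $H=n+1$, which proves both claims. ∎
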